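# A Direct Proof of the Exponential Tail Bound for $L_q$ Stable Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abou-Moustafa and Szepesvári (2019) showed that the deleted (leave-one-out) estimate of an $L_q$ stable learning rule concentrates exponentially around the true risk. Their proof rests on an exponential Efron–Stein inequality, derived by the entropy method.

We give a self-contained proof of about one page. It exchanges one training example with the test example, and then applies the inequalities of Hölder and Markov. We recover the theorem with its stated constants, for every value of its free parameter, and without assuming that the rule is symmetric. The conclusion is in fact stronger: two terms of the bound can be dropped, and unbounded losses need no extra assumption. The companion theorem for the resubstitution estimate follows in a few lines.

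**Keywords:** algorithmic stability, deleted estimate, resubstitution estimate, moment bounds, tail bounds, exchangeable pairs.

## 1. Introduction

When deleting one training example has little effect on a learning rule, the risk of the rule can be estimated from the training sample itself. Rogers and Wagner (1978) and Devroye and Wagner (1979) made this precise by bounding the mean squared error of the *deleted* estimate. Bousquet and Elisseeff (2002) obtained exponential tails for general rules under *uniform stability*, a worst-case condition. Celisse and Guedj (2016) introduced the weaker, distribution dependent notion of *$L_q$ stability*. Abou-Moustafa and Szepesvári (2019) then proved an exponential tail bound for every rule whose stability coefficients and loss moments grow moderately with $q$.

The proofs we know for $L_q$ stable rules draw on general concentration theory, in one of two ways.

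1. *Through moment generating functions.* Abou-Moustafa and Szepesvári (2019) start from a modified logarithmic Sobolev inequality. Following Boucheron et al. (2003), they decouple its right-hand side and integrate a differential inequality. They then show that two variance proxies are sub-gamma, and treat the estimate, the risk and the bias separately.
2. *Through general moment inequalities.* For symmetric rules, Celisse and Guedj (2016) invoke the higher-moment Efron–Stein inequality of Boucheron et al. (2005), whose proof extends the entropy method. Yuan and Li (2023) obtain near-optimal rates by adapting the bounds of Bousquet et al. (2020), which rest on a multiscale partition of the sample.

Related results include a tail bound under sub-Weibull stability (Lei, 2025) and a bound with no $\log n$ factor under uniform stability (Nguyen-Cung and Nguyen, 2026).

We ask *whether the theorem of Abou-Moustafa and Szepesvári needs a general concentration inequality at all*, and show that it does not. The error $Z$ of the deleted estimate is a difference between losses on held-out examples and the expected loss on a test example. These two kinds of example are exchangeable. Exchanging them inside $\mathbb E[Z\cdot Z^{p-1}]$ gives a quadratic inequality for $\|Z\|_p$, and a single value of $p$ then yields the theorem.

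Two existing ideas go into this argument:

- The exchange of a training example with a test example underlies the classical second moment bounds (see Bousquet and Elisseeff, 2002).
- Testing against $Z^{p-1}$, applying Hölder's inequality and cancelling a power of $\|Z\|_p$ is how Chatterjee (2007, Theorem 1.5(iii)) proves moment bounds for exchangeable pairs.

Within the stability literature, the nearest argument is that of Feldman and Vondrák (2018). Building on Bassily et al. (2016), they make the same exchange under a weight produced by a differentially private selection among many independent samples. Their argument assumes bounded losses and uniform stability. The polynomial weight $Z^{p-1}$ needs neither assumption, and no auxiliary samples. Our contribution is this short route to the theorem. None of the results cited above is used in the proof.

## 2. Setup and Notations

Let $\mathcal H$ be a hypothesis space, $\mathcal X$ an instance space, and $\ell:\mathcal H\times\mathcal X\to[0,\infty)$ a loss, possibly unbounded. A learning rule is a deterministic map $A$ from finite sequences in $\mathcal X$ to $\mathcal H$. It may depend on the order of its input. All functions are assumed measurable.

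Fix $n\ge2$, and let $X_1,\dots,X_n,X$ be i.i.d. with law $P$. We write $S_m=(X_1,\dots,X_m)$ and call $X$ the test example. The sequence $S_n^{-i}$ is $S_n$ without $X_i$, and $S_n^{-i,-j}$ is $S_n$ without $X_i$ and $X_j$. The risk of $h\in\mathcal H$ is $R(h)=\mathbb E\,\ell(h,X)$. We put $\|U\|_p=(\mathbb E|U|^p)^{1/p}$ and $x\vee y=\max(x,y)$. Logarithms are natural.

### 2.1 Risk Estimators

The deleted estimate and the resubstitution estimate are
$$
\widehat R_{\rm DEL}=\frac1n\sum_{i=1}^n\ell(A(S_n^{-i}),X_i),
\qquad
\widehat R_{\rm RES}=\frac1n\sum_{i=1}^n\ell(A(S_n),X_i).
$$
Our main object is the error
$$
Z=\widehat R_{\rm DEL}-R(A(S_n)).
$$
Each of the pairs $(S_n^{-i},X_i)$ and $(S_n^{-i},X)$ has the law of $(S_{n-1},X)$. Hence
$$
\mu_p:=\|\ell(A(S_n^{-i}),X_i)\|_p=\|\ell(A(S_n^{-i}),X)\|_p
$$
does not depend on $i$, even when $A$ is not symmetric.

## 3. Notions of Stability for Learning Rules

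We use the coefficients of Abou-Moustafa and Szepesvári (2019).

**Definition (Stability coefficients).** For $p\ge1$ and a sample size $m\ge1$, let
$$
\beta_p^2(m)=\frac1m\sum_{i=1}^m\big\|\ell(A(S_m),X)-\ell(A(S_m^{-i}),X)\big\|_p^2,
$$
$$
\gamma_p^2(m)=\frac1m\sum_{i=1}^m\big\|\ell(A(S_m),X_i)-\ell(A(S_m^{-i}),X_i)\big\|_p^2 .
$$

Each coefficient is the quadratic mean of $m$ norms, so it is at least their arithmetic mean. The coefficient $\gamma_p$ is needed only for the resubstitution estimate.

## 4. Main Results

The assumptions are those of Abou-Moustafa and Szepesvári (2019), with their term $\frac2{n^2}\sum_i\|\ell(A(S_n^{-i}),X_i)\|_{4q}^2$ written as $\frac2n\mu_{4q}^2$.

**Assumption 1.** For each $p$, the map $m\mapsto\beta_p(m)$ is nonincreasing.

**Assumption 2.** There are $u_1,w_1\ge0$ such that, for every integer $q\ge1$,
$$
2n\beta_{4q}^2(n-1)+\tfrac2n\mu_{4q}^2\le\sqrt{qu_1}\vee qw_1 .
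$$

**Theorem 1 (Deleted estimate tail bound).** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and put $L=\log(2/\delta)$. With probability at least $1-2\delta$,*
$$
|\widehat R_{\rm DEL}-R(A(S_n))|\le \big(4u_1^{1/4}L^{3/4}\big)\vee\big(3w_1^{1/2}L\big). \tag{1}
$$
*On the same event, for every $a>0$,*
$$
|\widehat R_{\rm DEL}-R(A(S_n))|\le\beta_1(n)+4\sqrt{\big(n\beta_2^2(n-1)+C_1\big)L}+C_2L, \tag{2}
$$
*where $C_1=2.2a^2u_1+1.07a^2w_1^2$ and $C_2=\frac43\big(1.46aw_1+\frac1a\big)$.*

Inequality (2) is the main theorem of Abou-Moustafa and Szepesvári (2019). They state it for losses in $[0,1]$, and for unbounded losses when the left-hand side of Assumption 2 is multiplied by $4$. Theorem 1 contains both cases and does not need that factor. The proof also shows that (2) holds without the terms $\beta_1(n)$ and $n\beta_2^2(n-1)$. A variant with $\log(1/\delta)$, which those authors mention in a remark, is verified in Appendix B.

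For the resubstitution estimate they use a stronger assumption.

**Assumption 3.** There are $u_1,w_1\ge0$ such that, for every integer $q\ge1$,
$$
6n\big(\gamma_{4q}^2(n)+\gamma_{4q}^2(n-1)+\beta_{4q}^2(n-1)\big)+\tfrac2n\gamma_{4q}^2(n)+\tfrac2n\mu_{4q}^2\le\sqrt{qu_1}\vee qw_1 .
$$

**Theorem 2 (Resubstitution estimate tail bound).** *Under Assumptions 1 and 3, the conclusions of Theorem 1 hold with $\widehat R_{\rm RES}$ in place of $\widehat R_{\rm DEL}$.*

This implies their resubstitution bound, which has an additional term $\gamma_1(n)$ on the right of (2). The proof is in Appendix A.

## 5. Main Tool

The only tool is the following moment bound.

**Lemma 3.** *Let $p\ge2$ be an even integer, and suppose that $\mu=\mu_p$ and $\beta=\beta_p(n-1)\vee\beta_p(n)$ are finite. Put $c=4\mu\beta+2\mu^2/n$. Then*
$$
\|Z\|_p\le\beta+\sqrt{(p-1)c}\le\sqrt{p(\beta^2+c)} .
$$

**Proof.** Put
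$$
\ell_i=\ell(A(S_n^{-i}),X),\qquad D_i=\ell(A(S_n),X)-\ell_i ,
$$
so that $\|\ell_i\|_p=\mu$ and $\frac1n\sum_i\|D_i\|_p\le\beta$. Since $R(A(S_n))=\mathbb E[\ell_i+D_i\mid S_n]$, the number $z=\|Z\|_p$ is finite. We may assume $z>\beta$, as otherwise the first inequality is trivial.

Let $Z_i$ be $Z$ computed with $X$ in place of $X_i$. Exchanging $X_i$ and $X$ preserves the joint law of the examples and turns $Z$ into $Z_i$. In particular, $\|Z_i\|_p=z$.

*Step 1: the exchange.* By this exchange, and by conditioning on $S_n$, respectively,
$$
\mathbb E\big[\ell(A(S_n^{-i}),X_i)Z^{p-1}\big]=\mathbb E\big[\ell_iZ_i^{p-1}\big],
\qquad
\mathbb E\big[R(A(S_n))Z^{p-1}\big]=\mathbb E\big[(\ell_i+D_i)Z^{p-1}\big].
$$
Subtract the second identity from the first and average over $i$. As $p$ is even, this gives
$$
z^p=\frac1n\sum_{i=1}^n\mathbb E\Big[\ell_i\big(Z_i^{p-1}-Z^{p-1}\big)-D_iZ^{p-1}\Big]. \tag{3}
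$$
Substitute $Z_i^{p-1}-Z^{p-1}=(Z_i-Z)\sum_{k=0}^{p-2}Z_i^kZ^{p-2-k}$. Every term in (3) is now a product of $p$ factors, so Hölder's inequality yields
$$
z^p\le(p-1)\,\mu\,z^{p-2}\cdot\frac1n\sum_{i=1}^n\|Z_i-Z\|_p+\beta z^{p-1}. \tag{4}
$$

*Step 2: the effect of one example.* As in the original proof, we compare $Z$ with a quantity from which $X_i$ has been removed:
$$
Z_{-i}=\frac1n\sum_{j\ne i}\ell(A(S_n^{-i,-j}),X_j)-R(A(S_n^{-i})).
$$
The exchange leaves $Z_{-i}$ unchanged, so
$$
\|Z_i-Z\|_p\le\|Z_i-Z_{-i}\|_p+\|Z-Z_{-i}\|_p=2\|Z-Z_{-i}\|_p .
$$
With $D_{ij}=\ell(A(S_n^{-j}),X_j)-\ell(A(S_n^{-i,-j}),X_j)$, we have
$$
Z-Z_{-i}=\frac1n\ell(A(S_n^{-i}),X_i)+\frac1n\sum_{j\ne i}D_{ij}-\mathbb E[D_i\mid S_n].
$$
For fixed $j$, the pair $(S_n^{-j},X_j)$ has the law of $(S_{n-1},X)$. Hence $\sum_{i\ne j}\|D_{ij}\|_p\le(n-1)\beta$. By Jensen's inequality, $\|\mathbb E[D_i\mid S_n]\|_p\le\|D_i\|_p$. Taking norms and averaging over $i$, we get
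$$
\frac1n\sum_{i=1}^n\|Z_i-Z\|_p\le2\Big(\frac\mu n+2\beta\Big). \tag{5}
$$

Insert (5) into (4) and divide by $z^{p-2}$. This gives $(z-\beta)^2\le z^2-\beta z\le(p-1)c$, which proves the first inequality of the lemma. The second is the Cauchy–Schwarz inequality. $\blacksquare$

## 6. Proof of Theorem 1

There is nothing to prove if $\delta\ge1/2$. Otherwise let $q=\lfloor L/\log4\rfloor$ and $p=4q$. Since $L>\log4>4/3$,
$$
1\le q\le\tfrac34L,\qquad 4^{-q}\le4e^{-L}=2\delta .
$$
Apply Lemma 3, in which $\beta=\beta_p(n-1)$ by Assumption 1. Using $4\mu\beta\le2n\beta^2+2\mu^2/n$ and then Assumption 2,
$$
\|Z\|_p^2\le4q\Big((2n+1)\beta^2+\frac{4\mu^2}n\Big)\le8q\big(\sqrt{qu_1}\vee qw_1\big). \tag{6}
$$
By Markov's inequality, $\mathbb P\big(Z^2>2\|Z\|_p^2\big)\le2^{-p/2}=4^{-q}\le2\delta$. Thus, with probability at least $1-2\delta$,
$$
|Z|\le\big(4u_1^{1/4}q^{3/4}\big)\vee\big(4w_1^{1/2}q\big). \tag{7}
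$$
As $q\le\frac34L$, this proves (1).

For any $a>0$, the AM–GM inequality gives
$$
4\sqrt{C_1L}+C_2L\ge4a\sqrt{u_1L}+\frac La\ge4u_1^{1/4}L^{3/4},
\qquad
C_2L\ge\tfrac83\sqrt{1.46\,w_1}\,L\ge3w_1^{1/2}L .
$$
So the right-hand side of (1) is at most $4\sqrt{C_1L}+C_2L$, and (2) follows. $\blacksquare$

## 7. Example (Application to Bounded Losses)

Lemma 3 involves the product $\mu\beta$. We passed to the larger quantity $n\beta^2+\mu^2/n$ only to match Assumption 2. Keeping the product gives a bound that requires none of Assumptions 1–3.

**Corollary 4.** *Let $\ell$ take values in $[0,1]$ and let $\delta\in(0,1)$. Put $p=2\lceil\frac12\log(1/\delta)\rceil$ and $\beta=\beta_p(n-1)\vee\beta_p(n)$. With probability at least $1-\delta$,*
$$
|\widehat R_{\rm DEL}-R(A(S_n))|\le e\sqrt{p\,(5\beta+2/n)} .
$$

**Proof.** Here $\mu_p\le1$ and $\beta\le1$, so Lemma 3 gives $\|Z\|_p^2\le p(5\beta+2/n)$. By Markov's inequality, $\mathbb P(|Z|>e\|Z\|_p)\le e^{-p}\le\delta$. $\blacksquare$

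This is the rate of Feldman and Vondrák (2018), with $L_p$ stability at $p\approx\log(1/\delta)$ in place of uniform stability. Abou-Moustafa and Szepesvári (2019) asked whether such an extension is possible. Yuan and Li (2023) have since obtained a dependence on the stability coefficient that is linear up to logarithmic factors, so the interest of Corollary 4 lies in its short proof.

## 8. Concluding Remarks

The exponential tail bound for $L_q$ stable rules follows from identity (3), a $p$th moment version of the classical exchange of a training example with a test example. The identity applies to the uncentered error, so the estimate, the risk and the bias need no separate treatment. Assumptions 1 and 2 are used at a single moment order, so a bound at a given confidence level requires only finitely many moments. We do not know whether a comparably short argument can reach the near-optimal rates.

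## Appendix A. Proof of Theorem 2

Take $\delta<1/2$ and $p=4q$ as in Section 6, let $\mu,\beta,c$ be as in Lemma 3, and put $\gamma=\gamma_p(n)$. The triangle inequality gives $\|\widehat R_{\rm RES}-\widehat R_{\rm DEL}\|_p\le\gamma$. By Lemma 3, the Cauchy–Schwarz inequality, and $c\le2n\beta^2+4\mu^2/n$,
$$
\begin{aligned}
\|\widehat R_{\rm RES}-R(A(S_n))\|_p^2
&\le\Big(\gamma+\beta+\sqrt{(p-1)c}\Big)^2
\le p\big(2\gamma^2+2\beta^2+c\big)\\
&\le8q\Big(\gamma^2+(n+1)\beta^2+\frac{2\mu^2}n\Big).
\end{aligned}
$$
By Assumptions 1 and 3, this is at most $8q(\sqrt{qu_1}\vee qw_1)$. That is the bound in (6), and the rest of Section 6 applies unchanged. $\blacksquare$

## Appendix B. Inequality (2) with $\log(1/\delta)$

Abou-Moustafa and Szepesvári (2019) remark that, for one tail at a time, $L$ can be replaced in (2) by $t=\log(1/\delta)$. We check that (7) gives this for both tails at once.

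Let $\delta<1/2$, so that $t>0.69$. The integer $q$ of Section 6 satisfies $q\le\frac34t+\frac12\le\frac32t$. Therefore
$$
16q^{3/2}\le30\,t^{3/2},\qquad 16q^2\le(3t+2)^2\le9t^2+18t\le9t^2+22\,t^{3/2}.
$$
For every $a>0$, the AM–GM inequality gives
$$
\begin{aligned}
\big(4\sqrt{C_1t}+C_2t\big)^2
&\ge\tfrac{64}3\sqrt{2.2u_1+1.07w_1^2}\;t^{3/2}+\tfrac{64}9\cdot1.46\,w_1t^2\\
&\ge\big(30\sqrt{u_1}\,t^{3/2}\big)\vee\big((9t^2+22\,t^{3/2})\,w_1\big).
\end{aligned}
$$
Hence the right-hand side of (7) is at most $4\sqrt{C_1t}+C_2t$. $\blacksquare$
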